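# The optimal constant for σ-distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The σ-distortion of an embedding is the variance of its normalized distance ratios. Chennuru Vankadara and von Luxburg, who introduced it, showed that every $n$-point metric space embeds into $\ell_p$ with σ-distortion $O(1)$ in dimension $O(\log n)$, and in constant dimension if the space is doubling. We determine the best constant in this theorem over all $p$: it is $1/7$. Every finite metric space, with any probability distribution, embeds with σ-distortion at most $1/7+\epsilon$ into $\ell_p^k$, where $k$ and $p$ depend only on $\epsilon$. For no finite $p$ can a constant below $1/7$ be guaranteed, whatever the dimension. We also give explicit upper and lower bounds for Euclidean space and for the real line.

## 1 Introduction

Many learning algorithms require vectors as input, so data that comes only with distances has to be embedded first. Worst case distortion is a pessimistic way to judge this step, because it grows with the sample size. Chennuru Vankadara and von Luxburg (2018) proposed the σ-distortion instead, and proved that it can be kept bounded.

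However, a bound of $O(1)$ says little about a normalized variance. A value of $0.1$ means that typical distances are roughly right, while a value of $1000$ allows almost all of them to collapse. To interpret an observed value, one needs to know which values can always be achieved.

In this paper we answer this question exactly when $p$ may be chosen, and up to explicit factors for Euclidean targets. None of our results assumes that the space is doubling, and none of our embeddings has a dimension that grows with $n$. The following table gives a summary. The distribution $P$ on the data is uniform unless stated otherwise.

| Target space | Upper bound | Lower bound |
|:---:|:---:|:---:|
| $\ell_p^k$ with $k=k(\epsilon)$, $p\ge p(\epsilon)$ | $1/7+\epsilon$ for every $P$ | $1/7$ |
| $\ell_2^k$ | $3+4/k$ | $5/27$ |
| $\mathbb R$ | $2\pi-1$, and $110$ for every $P$ | $3/4$ |

## 2 Existing guarantees for σ-distortion

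Let $(X,d)$ be a metric space with $n\ge2$ points, let $P$ be a probability distribution on $X$, and let $U$ be the uniform distribution. An embedding is an injective map $f$ from $X$ into a normed space. For $x\neq y$ put $\rho_f(x,y)=\|f(x)-f(y)\|/d(x,y)$, and let $m_f$ be the unweighted average of these ratios. For a distribution $\nu$ write
$$\langle\varphi\rangle_\nu=\sum_{x\ne y}\nu(x)\nu(y)\varphi(x,y).$$

**σ-distortion:** $\Phi_\sigma(f;P)=\langle(\rho_f/m_f-1)^2\rangle_P$.

The diagonal, where the ratio is undefined, contributes zero. Thus $\Phi_\sigma(f;U)$ is $1-1/n$ times the variance of $\rho_f/m_f$. Our bounds for $U$ also hold for the variance itself.

**General and doubling spaces:** Theorems 3 and 4 of Chennuru Vankadara and von Luxburg (2018) give $\Phi_\sigma=O(1)$ in $\ell_p^k$ for $1\le p<\infty$, with $k=O(\log n)$ in general and $k=O(1)$ for doubling spaces. They rest on the embeddings of Abraham, Bartal, and Neiman (2011). The constants are unspecified, and the proofs allow them to depend on $P$.

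**Dimension reduction:** Bartal, Fandina, and Neiman (2019) analyzed Gaussian projections for σ-distortion and related measures. For Euclidean input these give $\Phi_\sigma=O(1/k)$, and this order is optimal (see also Bartal, Fandina, and Larsen, 2022). Projecting the embedding of Abraham, Bartal, and Neiman already yields an unspecified constant in constant dimension for general spaces. We do not claim that qualitative statement as new. To our knowledge, the optimal constant was not known.

**Kamada–Kawai energy:** If $\rho_f/m_f$ has variance $\sigma$, then the best rescaling of $f$ makes the average of $(\rho_f-1)^2$ equal to $\sigma/(1+\sigma)$. This average is the Kamada–Kawai energy. Its minimization on a given input was studied by Demaine et al. (2021).

## 3 The optimal constant

### 3.1 Definitions

For $1\le p<\infty$, the **optimal constant** for $\ell_p$ is
$$\Sigma_p=\sup_{X,P}\ \inf_{f:X\to\ell_p}\Phi_\sigma(f;P),$$
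where $X$ ranges over finite metric spaces and the dimension is unrestricted. All proofs are in the supplement.

### 3.2 Lower bounds: more dimensions do not remove the distortion

**Theorem 1 (Unavoidable σ-distortion).** *Fix $\delta>0$ and one of the targets below. For every sufficiently large even $n$, there is an $n$-point metric space all of whose embeddings into the target satisfy $\Phi_\sigma(f;U)\ge c-\delta$, where*

*(a) $c=1/7$ for $\ell_p$ with $1\le p<\infty$, and for any prescribed normed spaces $Y_n$ of dimension $o(n)$;*

*(b) $c=5/27$ for $\ell_p$ with $1\le p\le2$;*

*(c) $c=3/4$ for $\mathbb R$.*

The examples are bipartite, with random distances $1$ and $3$ between the two sides. Such spaces are classical in worst case lower bounds (Matoušek, 1996). Here we show that an embedding cannot even correlate with the random choices.

### 3.3 Embeddings in constant dimension

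**Theorem 2 (General metric spaces: explicit σ-distortion in one dimension).** *Let $X$ be a finite metric space.*

*(a) For every $P$ there is an embedding $f:X\to\mathbb R$ with $\Phi_\sigma(f;P)\le110$.*

*(b) There is an embedding $f:X\to\mathbb R$ with $\Phi_\sigma(f;U)\le2\pi-1$. For every $k$ there is an embedding $f:X\to\ell_2^k$ with $\Phi_\sigma(f;U)\le3+4/k$.*

The bounds for the line apply to every $\ell_p$. The proof uses an explicit embedding with scaling distortion in the sense of Abraham, Bartal, and Neiman (2011). As in Krauthgamer, Lee, Mendel, and Naor (2005), the growth of balls telescopes over the scales.

Our main result matches Theorem 1(a).

**Theorem 3 (General metric spaces: optimal σ-distortion in constant dimension).** *For every $\epsilon>0$ there are finite $k$ and $p_0$ with the following property. For every finite metric space $X$, every distribution $P$ on $X$ and every $p\in[p_0,\infty]$, there is an embedding $f:X\to\ell_p^k$ with*
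$$\Phi_\sigma(f;P)\le\tfrac17+\epsilon.$$
*Together with Theorem 1(a), this gives $\inf_p\Sigma_p=\lim_{p\to\infty}\Sigma_p=1/7$.*

The proof has three ingredients.

1. Distances to a few random beacons handle the pairs that are far apart, as in Kleinberg, Slivkins, and Wexler (2009).
2. A soft clustering protects the pairs that are very close. It adapts the random partitions of Călinescu, Karloff, and Rabani (2005) and Miller, Peng, and Xu (2013), in the spirit of Lee and Naor (2005).
3. For the remaining pairs, the regularity lemma (Szemerédi, 1978) gives boundedly many parts, with an interval of typical distances between two parts. Mubayi and Terry (2015) and Kozma, Meyerovitch, Peled, and Samotij (2021) used regularity in this way to count metric spaces. We show that values chosen from these intervals can be realized simultaneously. A weighted form of Mantel's theorem then bounds the error.

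## 4 Discussion

The value $1/7$ is a benchmark for σ-distortion that depends on neither the sample size, the geometry nor the distribution. For uniform $P$ it corresponds to Kamada–Kawai energy $1/8$.

Two questions remain open. First, we have not determined $\Sigma_p$ for any fixed $p$. For $p=2$ and uniform $P$, our bounds leave the interval $[5/27,3]$. Second, the regularity lemma makes $k$ and $p_0$ of tower type in $1/\epsilon$. Theorem 3 therefore identifies the constant but does not give a practical algorithm.

# Supplement

## A Proof of Theorem 1

**Random bipartite space:** Let $X=A\sqcup B$ with $|A|=|B|=N$. Distinct points on the same side have distance $2$. Independently for $a\in A$ and $b\in B$, let $d(a,b)=1$ with probability $q$, and $d(a,b)=3$ otherwise. Every outcome is a metric. Put $G(a,b)=\mathbf 1[d(a,b)=1]-q$.

### A.1 The random distances cannot be fitted

**Lemma A.** *Fix $R>0$, a continuous function $\varphi$ and a target as in Theorem 1(a). As $N\to\infty$,*
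$$\sup\ N^{-2}\Big|\sum_{a\in A',\,b\in B'}G(a,b)\,\varphi(\|f(a)-f(b)\|)\Big|\to0\quad\text{in probability}.$$
*The supremum is over $A'\subset A$, $B'\subset B$ and maps $f$ from $A'\cup B'$ into the ball of radius $R$ about $0$.*

*Proof.* **Dimension $o(N)$:** By uniform continuity, at an arbitrarily small error we may assume that $f$ takes values in a net of size $e^{o(N)}$. There are then $e^{o(N^2)}$ choices of $(A',B',f)$. For each, Hoeffding's inequality shows that the sum exceeds $\delta N^2$ in absolute value with probability $e^{-\Omega(N^2)}$. A union bound finishes this case.

**The space $\ell_p$:** Call a kernel on the ball *simple* if it has the form $\langle\alpha(v),\beta(v')\rangle$ for bounded maps $\alpha,\beta$ into a Hilbert space. For a fixed simple kernel, the sum is $O(N\|G\|_{\rm op})$. This is $o(N^2)$ in probability, because $\mathbb E\|G\|_{\rm op}^4\le\mathbb E\operatorname{tr}\big((GG^T)^2\big)\le2N^3$.

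By direct sums and tensor products, simple kernels form an algebra containing the constants. By the Weierstrass theorem, it remains to approximate $\|v-v'\|_p^p$ uniformly by simple kernels.

Fix a small $\tau>0$. Round each nonzero coordinate towards zero to the grid $\mathcal G=\{\pm(1+\tau)^i:i\in\mathbb Z\}$. This moves each vector by at most $\tau R$. For $a,b\in\mathcal G$ set
$$M(a,b)=\frac{|a-b|^p-|a|^p-|b|^p}{|ab|^{p/2}}\quad\text{if }\tau\le|a/b|\le1/\tau,$$
and set $M(a,b)=0$ otherwise. In the latter case the displayed numerator is $O_p(\tau)(|a|^p+|b|^p)$.

The matrix $M$ has bounded entries and boundedly many nonzero entries in each row and column. It is therefore a bounded operator on $\ell_2(\mathcal G)$. For a rounded vector let $\zeta(v)=\sum_{i:v_i\ne0}|v_i|^{p/2}e_i\otimes e_{v_i}$, which has norm at most $R^{p/2}$. Then
$$\|v-v'\|_p^p=\|v\|_p^p+\|v'\|_p^p+\langle\zeta(v),(I\otimes M)\zeta(v')\rangle+O_p(\tau R^p).$$
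This is the required approximation. $\square$

### A.2 The three bounds

Let $f$ be an embedding, and let $\sigma$ be the variance of $\rho_f/m_f$. Rescale $f$ so that the average of $(\rho_f-1)^2$ is $e=\sigma/(1+\sigma)$. The average of $\rho_f^2$ is then $1/(1+\sigma)\le1$. Hence $t=\|f(x)-f(y)\|$ has mean square at most $9$.

By Markov's inequality, some ball of radius $R$ contains the images of sets $A'\subset A$ and $B'\subset B$ of equal size at least $(1-18/R^2)N$. Let $\mathbb E_c$ average over $A'\times B'$, and let $\mathbb E_i$ average over $(A'\times A')\cup(B'\times B')$. On $A\times B$ we have
$$(t/d-1)^2=g_q(t)+G\cdot\big[(t-1)^2-(t/3-1)^2\big],$$
where $g_q(t)=q(t-1)^2+(1-q)(t/3-1)^2$. The diagonal contributes $O(1/N)$ to $\mathbb E_i(t/2-1)^2$. So Lemma A gives a choice of the metric for which every $f$ satisfies
$$e\ge(1-18/R^2)^2\,T-o(1),\qquad T=\tfrac12\mathbb E_c\,g_q(t)+\tfrac12\mathbb E_i(t/2-1)^2.$$
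We take $R$ large and then $N$ large. Since $\sigma=e/(1-e)$, it suffices to prove $T\ge1/8$, $T\ge5/32$ and $T\ge3/7$ in the three cases.

**(a)** Take $q=1/4$. Then $g_q(t)=t^2/3-t+1\ge1/4$, so $T\ge1/8$.

**(b)** Take $q=7/16$. The tangent lines at $t=3/2$ give
$$g_q(t)=\tfrac12t^2-\tfrac54t+1\ge\tfrac14+\tfrac14(t-\tfrac32),\qquad(t/2-1)^2\ge\tfrac1{16}-\tfrac14(t-\tfrac32).$$
For real-valued $f$ we have $\mathbb E_ct-\mathbb E_it=\int(F_{A'}-F_{B'})^2\ge0$, where $F_{A'}$ and $F_{B'}$ are the distribution functions of $f$ on the two sets. Integration extends this inequality to $L_1$, which contains $\ell_p$ isometrically for $p\le2$. Hence $T\ge5/32$.

**(c)** Take $q=1/4$. The average $\mathbb E=(\mathbb E_c+\mathbb E_i)/2$ is over two independent uniform points of $A'\cup B'$. Let $Q$ be the centered quantile function of $f$ on this set. Then $\mathbb Et=2\int_0^1(2s-1)Q(s)\,ds$ and $\mathbb Et^2=2\int_0^1Q^2$. Cauchy–Schwarz gives the classical bound $\mathbb Et^2\ge\frac32(\mathbb Et)^2$. Also, $\mathbb E_ct^2-\mathbb E_it^2\ge0$, since it is the squared difference of the means of $f$ on $A'$ and $B'$. Therefore
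$$T\ge\tfrac7{24}\mathbb Et^2-\mathbb Et+1\ge\tfrac7{16}(\mathbb Et)^2-\mathbb Et+1\ge\tfrac37.\qquad\square$$

## B Proof of Theorem 2

**Lemma B.** *Let $\mu$ be a distribution with full support, and put $\theta_{xy}=\mu\{z:d(x,z)\le d(x,y)\}$. There is an embedding $g$ into Euclidean space such that, for all $x\ne y$,*
$$1\le\rho_g(x,y)^2\le\tfrac{45}2\big(\theta_{xy}^{-1/3}+\theta_{yx}^{-1/3}\big).$$

*Proof.* Place $X$ isometrically in $\ell_\infty^n$. For $v\in\ell_\infty^n$ and $R>0$ put
$$\psi_z=(1-\|v-z\|^2/R^2)_+,\qquad Z_j(v,R)=\sum_{z\in X}\mu(z)\psi_z^j.$$
When $Z_4>0$, the vector $\xi_R(v)=(\psi_z^2)_z/\sqrt{Z_4}$ is a nonnegative unit vector in $L_2(\mu)$. Fix $x_0\in X$ and let $g(x)=(\xi_R(x)-\xi_R(x_0))_{R>0}$, with the Hilbert norm for which
$$\|g(x)-g(y)\|^2=\int_0^\infty\|\xi_R(x)-\xi_R(y)\|^2\,4R\,dR.$$
The upper bound below shows that these integrals are finite.

Write $d=d(x,y)$ and $R_0=\sqrt8\,d$. For $R\le d/2$ the two vectors have disjoint supports, so this range contributes $d^2$. The whole range $R\le R_0$ contributes at most $32d^2$.

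For $R\ge R_0$, let $v=v(s)$ move from $x$ to $y$ along the segment at unit speed. Jensen's inequality gives $Z_4\ge Z_3^{4/3}$. Thus, for almost every $s$,
$$\|\partial_s\xi_R\|^2\le\frac{16\sum_z\mu(z)\psi_z^2\|v-z\|^2}{R^4Z_4}=\frac{8\,\partial_RZ_3}{3RZ_4}\le\frac{8\,\partial_RZ_3}{3RZ_3^{4/3}}.$$
Since $Z_3\to1$ as $R\to\infty$, it follows that
$$\int_{R_0}^\infty\|\partial_s\xi_R\|^2\,4R\,dR\le32\big(Z_3(v,R_0)^{-1/3}-1\big).$$
On the first half of the segment, every $z$ with $d(x,z)\le d$ is within $3d/2$ of $v$. There $Z_3(v,R_0)\ge(23/32)^3\theta_{xy}$. The same holds on the second half with $\theta_{yx}$. By Cauchy–Schwarz in $s$,
$$\rho_g^2\le32+32\Big(\frac{32}{23}\cdot\frac{\theta_{xy}^{-1/3}+\theta_{yx}^{-1/3}}2-1\Big).$$
Finally, $1024/23<45$. $\square$

*Proof of Theorem 2.* **Projection:** Let $f=\Gamma g$, where $\Gamma$ is a standard Gaussian matrix with $k$ rows. This map is almost surely injective. Each $\rho_f(x,y)$ is distributed as $\rho_g(x,y)\|\mathcal N\|_2$, with $\mathcal N$ standard Gaussian in $\mathbb R^k$. Since $\mathbb Em_f^2\ge(\mathbb Em_f)^2$, some injective outcome satisfies
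$$\frac{\langle\rho_f^2\rangle_P}{m_f^2}\le\kappa_k\frac{\langle\rho_g^2\rangle_P}{m_g^2},\qquad\kappa_k=\frac{k}{(\mathbb E\|\mathcal N\|_2)^2}.$$
Here $\kappa_1=\pi/2$. The standard bound $\mathbb E\|\mathcal N\|_2\ge k/\sqrt{k+1}$ gives $\kappa_k\le1+1/k$.

**(a)** For fixed $x$ we have $\mu\{y:\theta_{xy}\le s\}\le s$. Hence $\langle\rho_g^2\rangle_\mu\le45\int_0^1s^{-1/3}ds=67.5$. Taking $\mu=(1-\delta)P+\delta U$ with $\delta$ small gives $\langle\rho_g^2\rangle_P\le68$. As $m_g\ge1$, we obtain $\Phi_\sigma(f;P)\le1+34\pi<110$.

**(b)** Take $\mu=U$. The function $H(s)=\max\{25,(\sqrt s-6)^2\}$ is convex and nondecreasing on $[1,\infty)$. If $y$ is the $j$-th nearest of the other points to $x$, then $\theta_{xy}\ge(j+1)/n\ge j/(n-1)$. By Lemma B, the average of $(\rho_g-6)^2$ over distinct pairs is therefore at most
$$\int_0^1H(45s^{-1/3})\,ds=25+34.1\,(45/121)^3<27.$$
So the average of $\rho_g^2$ is at most $12m_g-9\le4m_g^2$. After projection, the variance of $\rho_f/m_f$ is at most $4\kappa_k-1$. $\square$

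## C Proof of Theorem 3

Fix a small $\eta\in(0,1/20)$. Constants in $O(\cdot)$ are absolute, and *bounded* means bounded in terms of $\eta$ alone. We construct an embedding of bounded dimension with σ-distortion at most $1/7+O(\sqrt\eta)$. Put $\mu=(P+U)/2$.

### C.1 Soft clusters

**Lemma C.** *Let $r:X\to[0,\infty)$ be 1-Lipschitz. There are finitely many centers $z_j\in X$ with $r_j=r(z_j)>0$, and functions $\chi_j:X\to[0,1]$ with disjoint supports, such that:*

*(i) $\chi_j(x)>0$ implies $d(x,z_j)\le\eta r_j$;*

*(ii) the cores $C_j=\{\chi_j=1\}$ cover $\{r>0\}$ up to $\mu$-measure $12\eta$;*

*(iii) the function $\Lambda(x,y)=\sum_jr_j|\chi_j(x)-\chi_j(y)|/d(x,y)$ satisfies $\langle\Lambda^4\rangle_\mu=O(\eta^{-8})$.*

*Proof.* Let $u_z(x)=(\eta r(z)-d(x,z))_+$ and $Z(x)=\sum_z\mu(z)u_z(x)^4$. Take a Poisson process $(z_j,T_j)$ on $X\times(0,\infty)$ with intensity $\mu\otimes\text{Lebesgue}$. Define the scores $a_j(x)=T_j^{-1/4}u_{z_j}(x)$, and put
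$$Q_j(x)=\frac{\max_{i\ne j}a_i(x)}{a_j(x)},\qquad\chi_j(x)=\min\{1,(1-Q_j(x))_+/\eta\},$$
with $Q_j(x)=\infty$ if $a_j(x)=0$. Only the index with the highest score at $x$ can have $\chi_j(x)>0$. Keep the finitely many nonzero $\chi_j$. Property (i) is clear, and it implies $r_j\le2r(x)$ whenever $\chi_j(x)>0$.

Fix $x$ with $r(x)>0$. The finite values of $a_j(x)^{-4}$ form a Poisson process of rate $Z(x)$, whose marks $z_j$ are independent with law $\mu(z)u_z(x)^4/Z(x)$. The ratio of its first two arrival times is uniform on $[0,1]$. So $x$ lies in no core with probability $1-(1-\eta)^4\le4\eta$.

Let $H(x)$ be the sum of $1/u_{z_j}(x)$ over the two indices with the highest scores at $x$. The law of the marks gives $\mathbb EH(x)^4\le16/Z(x)$.

Suppose $r(x),r(y)>0$. Write $d=d(x,y)$ and $\delta=d\,(H(x)+H(y))$. We claim that
$$|\chi_j(x)-\chi_j(y)|\le\delta/\eta\quad\text{for all }j.\tag{1}$$
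We may assume $\delta<1$ and $\chi_j(x)>\chi_j(y)$. Then $j$ has the highest score at $x$. As $u_z$ is 1-Lipschitz, $a_j(y)\ge(1-dH(x))a_j(x)$. The best index $i\ne j$ at $y$ is among the top two there, so $a_i(x)\ge(1-dH(y))a_i(y)$. Hence $Q_j(x)\ge(1-\delta)Q_j(y)$, which gives (1).

If $d\ge\frac\eta2\min(r(x),r(y))$, then $\Lambda\le2(r(x)+r(y))/d=O(1/\eta)$. Otherwise, $u_y(x)$ and $u_x(y)$ are both at least $\frac\eta2\min(r(x),r(y))$, and (1) yields
$$\Lambda(x,y)\le12\eta^{-2}\big(u_y(x)H(x)+u_x(y)H(y)\big).$$
Since $\sum_y\mu(y)u_y(x)^4\,\mathbb EH(x)^4\le16$, we get $\mathbb E\langle\Lambda^4\rangle_\mu=O(\eta^{-8})$. By Markov's inequality, some outcome satisfies both (ii) and (iii). $\square$

### C.2 Two combinatorial lemmas

**Regular pairs:** Let $J$ be a finite set with positive weights $w_j$ of total at most $1$. Suppose some of its unordered pairs are colored, using $c$ colors. Fractions and densities always refer to the weights. Disjoint sets $V,W\subset J$ form a *$\gamma$-regular pair* if passing to subsets, each of at least a $\gamma$-fraction, changes the density of each color by at most $\gamma$.

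**Lemma D (Weighted form of Szemerédi's lemma).** *Every partition of $J$ into $M$ parts has a refinement, of size bounded in terms of $M$ and $\gamma$, in which the irregular pairs of distinct parts satisfy $\sum w(V)w(W)\le\gamma$.*

*Proof.* This is the usual energy increment. Sum $w(V)w(W)\cdot\text{density}^2$ over all colors and all ordered pairs of parts. The sum lies in $[0,1]$ and does not decrease under refinement. If the conclusion fails, refine by a pair of witnessing subsets for each irregular pair. This leaves at most $M4^M$ parts and raises the sum by at least $\gamma^5$. So the process stops within $\gamma^{-5}$ steps. $\square$

**Lemma E (A weighted Mantel inequality).** *Let $h$ be a symmetric matrix with zero diagonal and entries in $[0,1/2]$, such that $h_{ab}+h_{bc}+h_{ac}\le1$ for all $a,b,c$. If $\nu_a\ge0$ and $\sum_a\nu_a\le1$, then $\sum_{a,b}\nu_a\nu_bh_{ab}^2\le1/8$.*

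*Proof.* Duplicating an index preserves the hypotheses. By rational approximation, it suffices to show $\sum_{a<b}h_{ab}^2\le N^2/16$ for $N$ indices. This is trivial for $N\le1$.

Let $s=h_{ab}$ be a largest off-diagonal entry. For any other index $c$ we have $h_{ac},h_{bc}\le s$ and $h_{ac}+h_{bc}\le1-s$. Thus $h_{ac}^2+h_{bc}^2$ is at most $2/9$ if $s\le1/3$, and at most $s^2+(1-2s)^2\le1/4$ otherwise. Remove $a$ and $b$. By induction, the total is at most $(N-2)^2/16+(N-1)/4=N^2/16$. $\square$

### C.3 Partitioning the space

**Beacons:** Let $S$ consist of $M=\lceil2\eta^{-10}\rceil$ independent samples from $\mu$, and let $r(x)=d(x,S)$. Call $(x,y)$ *close* if $d(x,y)<\max(r(x),r(y))$. Call a pair of distinct points *far* if $\min(r(x),r(y))\le\eta d(x,y)$.

For independent $x,y\sim\mu$, exchangeability of $y$ with the samples gives $\Pr[d(x,y)<r(x)]\le1/(M+1)$. So we can fix $S$ such that the close pairs, including diagonal ones, have $\mu\otimes\mu$-measure at most $\eta^{10}$. Apply Lemma C to $r$. By Cauchy–Schwarz,
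$$\langle(1+\Lambda)^2\mathbf 1_{\rm close}\rangle_\mu=O(\eta).\tag{2}$$
On pairs that are not close, $\Lambda\le4$. Put $w_j=\mu(C_j)$. All pairs within a core are close, so $w_j\le\eta^5$.

**Scales:** Call two clusters $j,j'$ *comparable* if
$$\tfrac12\max(r_j,r_{j'})\le d(z_j,z_{j'})\le\tfrac2\eta\min(r_j,r_{j'}).$$
By Lemma C(i), this holds whenever some pair in $C_j\times C_{j'}$ is neither close nor far.

The *level* of $j$ is $\lfloor\log_{1+\eta}r_j\rfloor$. The levels of comparable clusters differ by at most a bounded integer $L$. Discard all clusters with empty core, and all levels of total weight less than $\eta/(2L+1)$. The comparable pairs that involve a discarded cluster have total weight at most $2\eta$. The remaining clusters form a set $J$ with boundedly many levels.

Color each comparable pair in $J$ by $D(j,j')$, the distance $d(z_j,z_{j'})$ rounded down to a power of $1+\eta$. The number $c$ of colors is bounded.

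**Parts:** There is a partition of $J$ into boundedly many parts, each of weight at most $\eta$, such that any $i,j$ in the same part satisfy
$$|d(z_i,s)-d(z_j,s)|\le\eta r_j\le\eta\,d(z_j,s)\quad\text{for all }s\in S,\tag{3}$$
$$|\nu(C_i)/w_i-\nu(C_j)/w_j|\le\eta\quad\text{for }\nu\in\{P,U\}.\tag{4}$$
For (3), sort the clusters by their level $l$, by a beacon $s_j$ nearest to $z_j$, and by the integer parts of the numbers
$$\frac{d(z_j,s)-d(s_j,s)}{\eta(1+\eta)^l},\qquad s\in S.$$
These numbers are $O(1/\eta)$. For (4), note that the ratios lie in $[0,2]$. Heavy parts can then be split, since $w_j\le\eta^5$.

Refine this partition by Lemma D with $\gamma=\eta/(c+1)$, and call the result $\mathcal V$. A color is *present* in a regular pair of distinct parts if its density exceeds $2\gamma$. A regular pair with a present color is *good*. A pair of clusters is *typical* if it lies in a good pair and its color is present there. The colored pairs that are not typical have weight at most $\eta+\gamma+2\gamma c=O(\eta)$.

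For a good pair $(V,W)$, let $D^-(V,W)$ and $D^+(V,W)$ be the smallest and largest present colors.

**Lemma F.** *Let $V_0,\dots,V_a$ be a walk along good pairs, with repetitions allowed, and let $\lambda=\sum_{b=1}^aD^-(V_{b-1},V_b)$.*

*(i) There are $j\in V_0$ and $j'\in V_a$ with $d(z_j,z_{j'})\le(1+\eta)\lambda$.*

*(ii) If $a\ge2$ and $(V_0,V_a)$ is good, then $D^+(V_0,V_a)\le(1+\eta)\lambda$.*

*Proof.* For a color present in $(V,W)$, regularity gives two facts about adjacency in that color. First, the neighbors of any set containing a $\gamma$-fraction of $V$ cover more than a $(1-\gamma)$-fraction of $W$. Second, all but a $\gamma$-fraction of the elements of $V$ are each adjacent to at least a $\gamma$-fraction of $W$.

For (i), start from all of $V_0$ and apply the first fact repeatedly with the colors $D^-$. Then use the triangle inequality.

For (ii), the second fact gives $j\in V_0$ that is adjacent to a $\gamma$-fraction of $V_1$ in color $D^-(V_0,V_1)$, and to a $\gamma$-fraction of $V_a$ in color $D^+(V_0,V_a)$. Since $a\ge2$, the first fact shows that walks from $j$ in the colors $D^-$ reach more than a $(1-\gamma)$-fraction of $V_a$. So they reach some $j'$ with $D(j,j')=D^+(V_0,V_a)$. The triangle inequality completes the proof. $\square$

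Applying (ii) to the walk $V,W,V,W$ gives
$$D^+\le3(1+\eta)D^-.\tag{5}$$

### C.4 The embedding

**Target distances:** For a good pair $(V,W)$, let $t=t(V,W)$ minimize $\sum w_jw_{j'}(t/D(j,j')-1)^2$, where the sum runs over the typical pairs in $V\times W$. The minimizer is a weighted average of the colors, so $D^-\le t\le D^+$. Differentiation, and comparison with the harmonic mean of $D^-$ and $D^+$, give respectively
$$\sum w_jw_{j'}\Big(\frac{t^2}{D^2}-\frac tD\Big)=0,\qquad\sum w_jw_{j'}\Big(\frac tD-1\Big)^2\le w(V)w(W)\Big(\frac{D^+-D^-}{D^++D^-}\Big)^2.\tag{6}$$

Choose one center $z_V$ from each part. Form a graph on $S\sqcup\mathcal V$ with edges $ss'$ of length $d(s,s')$, edges $Vs$ of length $d(z_V,s)$, and edges $VW$ of length $t(V,W)$ for good pairs. Let $\Delta$ be its path metric. We claim that every good pair satisfies
$$(1+\eta)^{-2}\,t(V,W)\le\Delta(V,W)\le t(V,W).\tag{7}$$

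The upper bound is clear. For a path that avoids $S$, the lower bound is trivial if it has one edge, and follows from Lemma F(ii) otherwise.

If the path meets $S$, cut it at its beacons. By Lemma F(i) and (3), a piece of length $\lambda$ between beacons $s,s'$ satisfies $d(s,s')\le(1+\eta)\lambda$. In the same way, an initial piece of length $\lambda$ from $V$ to $s$ gives $d(z_j,s)\le(1+\eta)\lambda$ for some $j\in V$. By (3), it gives $d(z_j,s)\le(1+\eta)^2\lambda$ for all $j\in V$. The final piece is symmetric. Hence, for all $j\in V$ and $j'\in W$, the distance $d(z_j,z_{j'})$ is at most $(1+\eta)^2$ times the length of the path. Choosing a pair of color $D^+$ proves (7).

**Coordinates:** For now, all norms are maximum norms. For a vertex $v$ of the graph and a point $x\in X$, put
$$K(v)=(\Delta(V,v))_{V\in\mathcal V},\qquad F_0(x)=\Big(\min_{s\in S}\,[\Delta(V,s)+d(s,x)]\Big)_{V\in\mathcal V}.$$
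The map $K$ is 1-Lipschitz for $\Delta$ and isometric on $\mathcal V$. The map $F_0$ is 1-Lipschitz for $d$ and agrees with $K$ on $S$.

For $j\in V$ let $b_j=K(V)-F_0(z_j)$. Comparing both terms with $K(s_j)$ and using (3) gives $\|b_j\|\le3r_j$. Define
$$F(x)=F_0(x)+\sum_{j\in J}\chi_j(x)b_j,\qquad f(x)=\big(F(x),(d(x,s))_{s\in S}\big).$$
The dimension is bounded. Pad it with zeros to a number $k\ge1/\eta$ that depends only on $\eta$. Write $\rho=\rho_f$. Every pair satisfies $\rho\le1+3\Lambda$.

**Far pairs:** For all $y\in X$ and $s\in S$,
$$\|F(y)-K(s)\|\le(1+O(\eta))\,d(y,s).\tag{8}$$
This holds with $F_0$ in place of $F$. If $\chi_j(y)>0$ with $j\in V$, then $F(y)$ is a convex combination of $F_0(y)$ and $F_0(y)+b_j$. The latter is within $\eta r_j$ of $K(V)$. Moreover $\|K(V)-K(s)\|\le(1+\eta)(d(y,s)+\eta r_j)$ and $r_j\le2d(y,s)$. This proves (8).

Now suppose $r(x)\le\eta d(x,y)$, and let $s$ be a beacon nearest to $x$. Applying (8) to $x$ and to $y$ gives $\rho\le1+O(\eta)$. The coordinate $d(\cdot,s)$ gives $\rho\ge1-2\eta$.

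**Typical pairs:** Let $(j,j')\in V\times W$ be typical with color $D$, and let $x\in C_j$ and $y\in C_{j'}$. Then $r_j,r_{j'}=O(D)$ and $d(x,y)=(1+O(\eta))D$. Also $t/D\in[1/4,4]$ by (5).

The points $F(x)$ and $F(y)$ lie within $O(\eta D)$ of $K(V)$ and $K(W)$. By (7), $\|F(x)-F(y)\|=t+O(\eta D)$. For the beacon coordinates, take $(i,i')\in V\times W$ of color $D^-$. By (3),
$$|d(x,s)-d(y,s)|\le d(z_i,z_{i'})+O(\eta D)\le t+O(\eta D).$$
Thus $\rho(x,y)=t/D+O(\eta)$.

**All pairs:** Define $\rho_*=t/D$ on the point pairs just considered, and $\rho_*=1$ elsewhere. We have shown that $\rho=\rho_*+O(\eta)$ on all far or typical pairs.

Any other pair of distinct points is close, or has an endpoint in $\{r>0\}$ outside the cores, or belongs to a comparable pair that was discarded or is not typical. Such pairs have total measure $O(\eta)$, and $\rho\le13$ on those that are not close. Together with (2), this gives
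$$\langle(\rho-\rho_*)^2\rangle_\mu=O(\eta).\tag{9}$$

For $p\ge p_0=(\log k)/\eta$, passing to the $\ell_p$ norm multiplies each ratio by a factor in $[1,e^\eta]$. So (9) holds in $\ell_p^k$ as well. It also survives a sufficiently small perturbation that makes $f$ injective.

### C.5 Computing the σ-distortion

If $n<1/\eta$, we use instead the isometry $x\mapsto(d(x,z))_{z\in X}$ into $\ell_\infty^k$, which has σ-distortion $O(\eta^2)$ in $\ell_p^k$. So assume $n\ge1/\eta$.

For a good pair put $\tilde D=\max\{D^-,D^+/(1+\eta)\}$ and $h_{VW}=(\tilde D-D^-)/(\tilde D+D^-)$. Then $(D^+-D^-)/(D^++D^-)\le h_{VW}+\eta$. For all other pairs put $h_{VW}=0$.

We check the hypotheses of Lemma E. By (5), $h\le1/2$. So the condition on a triple holds if one of its three entries is zero. Otherwise, let $l_1,l_2,l_3$ be the three values of $D^-$. Lemma F(ii) gives $\tilde D_1\le l_2+l_3$, and hence
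$$h_1\le\frac{l_2+l_3-l_1}{l_1+l_2+l_3}.$$
The three bounds of this form add up to $1$.

Let $\nu\in\{P,U\}$ and $\nu_V=\sum_{j\in V}\nu(C_j)$. By (4), $\nu(C_j)=(\nu_V/w(V)+O(\eta))w_j$ for $j\in V$. Multiply (6) by $\nu_V\nu_W/(w(V)w(W))$ and sum over the good pairs. With Lemma E, we obtain
$$\langle\rho_*^2-\rho_*\rangle_\nu=O(\eta),\qquad\langle(\rho_*-1)^2\rangle_\nu\le\sum_{V,W}\nu_V\nu_Wh_{VW}^2+O(\eta)\le\tfrac18+O(\eta).$$
Since $\nu\le2\mu$, estimate (9) transfers these bounds to $\rho$:
$$\langle\rho^2-\rho\rangle_\nu=O(\sqrt\eta),\qquad e_\nu:=\langle(\rho-1)^2\rangle_\nu\le\tfrac18+O(\sqrt\eta).\tag{10}$$

For $\nu=U$, (10) gives $(1-1/n)(1-m_f)=\langle1-\rho\rangle_U=e_U+O(\sqrt\eta)$. Hence $\beta=1/m_f-1$ satisfies $|\beta|\le1/7+O(\sqrt\eta)$.

For $\nu=P$, the identity $\rho^2=1-(\rho-1)^2+2(\rho^2-\rho)$ gives $\langle\rho^2\rangle_P\le1-e_P+O(\sqrt\eta)$. Therefore
$$\Phi_\sigma(f;P)=e_P+2\beta\langle\rho^2-\rho\rangle_P+\beta^2\langle\rho^2\rangle_P\le e_P+\frac{1-e_P}{49}+O(\sqrt\eta)\le\frac17+O(\sqrt\eta).$$
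Taking $\eta$ sufficiently small in terms of $\epsilon$ completes the proof. $\square$
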